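# EXACTLY NORMAL U-STATISTICS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the degenerate part of a Hilbert space valued U-statistic can cancel the entire error in the normal approximation of its linear part. It can: there are kernels of degree two with non-Gaussian linear part whose U-statistics are Gaussian for every sample size. A centered law is a convolution factor of the linear part of a kernel with Gaussian U-statistics if and only if it is subgaussian with respect to a trace class operator. The quantitative form of this result is dimension-free and sharp up to an absolute constant. For arbitrary kernels of degree $m$, passing to the linear part increases the subgaussian variance by at most the factor $(2m-1)^2$, which is best possible. Finally, for square integrable kernels of degree two, we measure the error on balls with a fixed center against the Gaussian law with the same covariance. If this error decreases faster than every power of $n$, then it is zero for all $n$.

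**Key words.** U-statistic, Hilbert space, normal approximation, Cramér's decomposition theorem, subgaussian vector, Hájek projection

**1. Introduction.** Throughout, $H$ is a real separable Hilbert space, and $X_1,X_2,\ldots$ are independent observations with a common law $P$ on $(X,\mathcal X)$. A *kernel of degree* $m$ is a symmetric measurable map $\Phi\colon X^m\to H$ with $\mathbf E\Phi=0$ and $\mathbf E\|\Phi\|^2<\infty$. For $n\ge m$ put

$$U_n=\binom nm^{-1}\sum_{i_1<\dots<i_m\le n}\Phi(X_{i_1},\dots,X_{i_m}),\qquad T_n=m^{-1}n^{1/2}U_n .$$

We call $g_1(X_1)=\mathbf E(\Phi(X_1,\dots,X_m)\mid X_1)$ the *linear part* of $\Phi$ and write $V$ for its covariance operator. For $m=2$ the Hoeffding decomposition reads

$$T_n=S_n+n^{-1/2}(n-1)^{-1}\sum_{i<j\le n}g_2(X_i,X_j),\qquad S_n=n^{-1/2}\sum_{j\le n}g_1(X_j),\tag{1}$$

with $g_2(x,y)=\Phi(x,y)-g_1(x)-g_1(y)$. If $W$ is the covariance operator of $g_2(X_1,X_2)$, then

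$$\operatorname{Cov}T_n=V+\frac{W}{2(n-1)} .\tag{2}$$

The law of $T_n$ converges to the Gaussian law $N(0,V)$. Borovskikh, Puri, and Sazonov [4] proved that the error on balls with a fixed center is $O(n^{-1/2})$ if $\mathbf E\|\Phi\|^3<\infty$ and $V$ has nine positive eigenvalues. For balls centered at zero and sufficiently many positive eigenvalues, the error is $o(n^{-1/2})$; see [13] and the introduction to [4]. Chakraborty and Das [6] recently obtained the order $n^{-1/8}$ on centered balls, assuming fourth moments and only two positive eigenvalues.

In these estimates the second term of (1) is an additional source of error, which moves the center of the ball at random. Its size, however, is $n^{-1/2}$, which is also the usual size of the error for $S_n$. *Can the two errors cancel completely, and if so, for which linear parts?*

By (2), $T_n$ cannot have the limit law itself unless $g_2=0$. We therefore compare it with a centered Gaussian vector $Y_n$ having the same covariance, and put

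$$\delta_n(a)=\sup_r\big|\mathbf P\{\|T_n-a\|<r\}-\mathbf P\{\|Y_n-a\|<r\}\big|,\qquad a\in H.$$

We call a kernel *exact* if $U_n$ is Gaussian for every $n\ge m$.

On the real line partial cancellation is familiar. The first Edgeworth term is proportional to $\mathbf Eg_1^3+3\mathbf Eg_1(X_1)g_1(X_2)g_2(X_1,X_2)$, see [2], and quadratic corrections are used to remove skewness [9]. Nonlinear functions of normal variables that are themselves normal are also known [15]. For sums there is no such freedom: by Cramér's theorem [7], if $S_n$ is Gaussian, then so is every component (convolution factor) of $g_1(X_1)$.

This rigidity fails in degree two. Let $X_i=(u_i,z_i)$, where $u_i$ is uniform on $[0,1]$ and $z_i$ is an independent standard normal variable. Let $\Phi$ be the $z$-coordinate of the observation with the larger $u$-coordinate. Then $\sum_{i<j}\Phi(X_i,X_j)=\sum_i(\operatorname{rank}u_i-1)z_i$ is normal, being a linear combination of independent normal induced order statistics (cf. [1]). Yet the linear part $u_1z_1$ is not normal. We know of no earlier study of exact kernels.

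Here we determine all the laws that occur as components of their linear parts. We also show that, in degree two, convergence on balls faster than every power of $n$ already implies exactness. The construction of exact kernels uses Helmert's transformation. To reach all subgaussian laws, we combine it with van Handel's form [10] of Talagrand's comparison theorem and with a coupling of Hua, Song, and Tudose [11].

**2. The theorems.** By a covariance operator we mean a nonnegative self-adjoint operator of finite trace. Given such an operator $R$, a random vector $\xi$ in $H$ is called *$R$-subgaussian* if

$$\mathbf E\exp(x,\xi)\le\exp\{(Rx,x)/2\},\qquad x\in H.$$

This implies $\mathbf E\xi=0$ and $\operatorname{Cov}\xi\le R$. Examples are centered bounded vectors in finite dimension and series $\sum\pm x_l$ with independent random signs and $\sum\|x_l\|^2<\infty$.

THEOREM 1. *There is an absolute constant $c_0>0$ with the following property. Let $V$ be a covariance operator and let $\xi$ be $c_0V$-subgaussian. Then, on a suitable space $(X,\mathcal X,P)$, there is an exact kernel of degree two whose linear part is distributed as $\xi+\zeta$, where $\zeta$ is independent of $\xi$ and has the law $N(0,V-\operatorname{Cov}\xi)$. For this kernel*

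$$T_n\sim N\Big(0,\Big(1+\frac{2}{7(n-1)}\Big)V\Big),\qquad n\ge2.\tag{3}$$

For every $V\ne0$ one can choose $\xi$ and a center $a$ so that the error for $S_n$ on balls centered at $a$ is at least of order $n^{-1/2}$; see the remark after Lemma 2. The second term of (1) then removes all of this error.

The converse follows from an inequality that does not require exactness.

THEOREM 2. *Let $\Phi$ be any kernel of degree $m$. If $T_n$ is $R$-subgaussian for some $n\ge m$, then $g_1(X_1)$ is $(2m-1)^2R$-subgaussian. For no $m$ can the factor $(2m-1)^2$ be replaced by a smaller number independent of $n$, even if $H=\mathbf R$.*

*Consequently, the linear part of an exact kernel is $(2m-1)^2V$-subgaussian.*

By Jensen's inequality the same bound holds for every centered component of the linear part. Thus, for exact kernels of degree two with a prescribed $V$, it is sufficient for a component to be $c_0V$-subgaussian and necessary for it to be $9V$-subgaussian.

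A kernel $\Phi$ of degree two can be replaced by the kernel $(m-1)^{-1}\sum_{i<j\le m}\Phi(x_i,x_j)$ of degree $m$ without changing $g_1$ or $T_n$. We therefore obtain the following counterpart of Cramér's theorem.

COROLLARY. *Let $m\ge2$. A centered random vector in $H$ is a component of the linear part of some exact kernel of degree $m$ if and only if it is $R$-subgaussian for some covariance operator $R$.*

The next theorem assumes no moments beyond the second. For real sums, related converse results go back to Ibragimov [12].

THEOREM 3. *Let $m=2$ and $a\in H$. If $\delta_n(a)=O(n^{-k})$ for every $k$, then $\delta_n(a)=0$ for all $n\ge2$. If this happens for all $a$ in a nonempty open set, then $\Phi$ is exact.*

The Gaussian summand in Theorem 1 cannot be omitted in general, although some exact kernels have none.

THEOREM 4. *Let $m=2$ and $H=\mathbf R$.*

(a) *There is an exact kernel whose linear part is uniform on $[-1,1]$.*

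(b) *The linear part of an exact kernel cannot have a nondegenerate lattice law.*

(c) *If $\Phi$ is exact and $g_2$ is bounded, then $g_2=0$ a.s. and the linear part is normal.*

When the degree may grow, every linear part can be approximated.

THEOREM 5. *Let $P$ be an atomless law on a standard Borel space. Then the linear parts of exact kernels of all degrees are dense in the space of centered functions in $L^2(P;H)$.*

Two finer questions are not settled here. We characterize the components of linear parts, but not the laws of the linear parts themselves. Also, the sharpness in Theorem 2 refers to arbitrary kernels. For exact kernels we show only that the best factor lies between $m^2$ and $(2m-1)^2$.

**3. Proofs of the theorems.** Lemmas 1 and 2 give Theorem 1, Lemmas 3 and 4 give Theorem 2, and Lemmas 5 and 6 give Theorem 3. The remaining two lemmas supply the constructions for Theorems 4 and 5. For standard facts of stochastic calculus we refer to [14].

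Denote by $\mathcal B$ the set of self-adjoint operators on $H$ of norm at most one. With the weak operator topology it is compact and metrizable. Expectations of operators are understood in the weak sense.

LEMMA 1. *Let $(\gamma,A)$ be a random element of $H\times\mathcal B$ with $\gamma\sim N(0,R)$ and $\mathbf EA=0$, the dependence between $\gamma$ and $A$ being arbitrary. Then there is an exact kernel of degree two such that*

$$\operatorname{Cov}T_n=\Big(\frac73+\frac{2}{3(n-1)}\Big)R\tag{4}$$

*and, for all $x\in H$ and $y=R^{1/2}x$,*

$$\mathbf E e^{i(x,g_1(X_1))}=\mathbf E\exp\Big\{i(x,\gamma)-\frac23\|y\|^2-\frac12(Ay,y)\Big\}.\tag{5}$$

*Proof.* Fix an orthonormal basis $(e_l)$ of $H\oplus H$, and let $Z=(z_l)$ be a sequence of independent standard normal variables. For a Hilbert–Schmidt operator $L\colon H\oplus H\to H$ put $LZ=\sum_lz_lLe_l$. This series converges a.s. and in mean square, and its sum has the law $N(0,LL^*)$. We use the same notation for random $L$ independent of $Z$, and put $LZ=0$ where the series diverges.

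One observation consists of the following independent objects:

- the pair $(\gamma,A)$;
- a symmetric random sign $\varepsilon$;
- a uniform point $\theta$ of the unit sphere in $\mathbf R^3$;
- six copies $Z^1,\dots,Z^6$ of $Z$.

Let $u^1,\dots,u^6$ be the numbers $(1\pm\theta^l)/2$, $l=1,2,3$, where $\theta^l$ are the coordinates of $\theta$. By Archimedes' theorem each $u^k$ is uniform on $[0,1]$. Moreover,

$$\sum_{k=1}^6u^k=3,\qquad \sum_{k=1}^6(u^k)^2=2.\tag{6}$$

Define Hilbert–Schmidt operators $J,F\colon H\oplus H\to H$ by

$$J(h,h')=R^{1/2}h,\qquad F(h,h')=R^{1/2}\big(Ah+\varepsilon(I-A^2)^{1/2}h'\big).$$

They satisfy

$$JJ^*=FF^*=R,\qquad JF^*=FJ^*=R^{1/2}AR^{1/2},\qquad \mathbf EF=0.\tag{7}$$

A subscript will indicate the number of the observation. Put

$$\Psi^k(X_i,X_j)=J(Z_i^k+Z_j^k)+F_j(Z_j^k-Z_i^k)\qquad\text{if } u_i^k<u_j^k,$$

extend $\Psi^k$ by symmetry, and let it be zero in the case of a tie. The kernel is

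$$\Phi(X_i,X_j)=\gamma_i+\gamma_j+6^{-1/2}\sum_{k=1}^6\Psi^k(X_i,X_j).$$

Let $\mathcal F$ be generated by all coordinates of $X_1,\dots,X_n$ except the $Z_j^k$, and condition on $\mathcal F$. For a fixed $k$, renumber the observations so that $u_1^k<\dots<u_n^k$. Then

$$\sum_{i<j}\Psi^k(X_i,X_j)=(n-1)J\sum_{j=1}^nZ_j^k+\sum_{j=2}^nF_j\big((j-1)Z_j^k-Z_1^k-\dots-Z_{j-1}^k\big).\tag{8}$$

The $n$ linear combinations of $Z_1^k,\dots,Z_n^k$ in (8) have orthogonal coefficient vectors (Helmert's transformation). Hence they are independent, and are distributed as $n^{1/2}Z$ and $(j(j-1))^{1/2}Z$, $2\le j\le n$. By (7), the sum (8) is conditionally centered Gaussian with covariance

$$\big(n(n-1)^2+n(n^2-1)/3\big)R,$$

which is not random.

The six sums (8) are conditionally independent. Their total is therefore Gaussian and independent of $\mathcal F$, and in particular independent of the Gaussian vector $(n-1)\sum_j\gamma_j$. Thus $\Phi$ is exact. Adding the covariances and dividing by $n(n-1)^2$ gives (4).

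To find $g_1$, note that the terms of $\Psi^k(X_1,X_2)$ containing $Z_2^k$ have conditional mean zero given $X_1$. So does the term $F_2Z_1^k\,\mathbf 1\{u_1^k<u_2^k\}$, because $F_2$ is centered and independent of $(u_2^k,X_1)$. Hence

$$g_1(X_1)=\gamma_1+6^{-1/2}\sum_{k=1}^6(J+u_1^kF_1)Z_1^k .$$

Given $\mathcal F$, this vector is Gaussian with mean $\gamma_1$. By (6) and (7), its conditional covariance is

$$\frac16\sum_{k=1}^6(J+u_1^kF_1)(J+u_1^kF_1)^*=R^{1/2}\Big(\frac43I+A_1\Big)R^{1/2}.$$

This proves (5). ∎

The next lemma uses two known results. In both, $G$ is a standard Gaussian vector in $\mathbf R^d$.

(I) *There is an absolute constant $c$ such that $\mathbf Ef(\eta)\le\mathbf Ef(cG)$ for every $I$-subgaussian vector $\eta$ in $\mathbf R^d$ and every convex $f\colon\mathbf R^d\to\mathbf R$* [10, Theorem 1.1].

(II) *A law having a log-concave density with respect to the law of $G$ is the law of $\psi(G)$ for some 1-Lipschitz map $\psi\colon\mathbf R^d\to\mathbf R^d$* [5, Theorem 11].

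LEMMA 2. *Let $c_1=(2c)^{-2}$ and let $\xi$ be $c_1R$-subgaussian. Then there is a random element $(\gamma,Q)$ of $H\times\mathcal B$ such that $\gamma\sim N(0,R)$, $Q\ge0$, and*

$$\mathbf Ee^{i(x,\xi)}=\mathbf E\exp\Big\{i(x,\gamma)+\frac12(Qy,y)\Big\},\qquad x\in H,\quad y=R^{1/2}x.\tag{9}$$

*Proof.* Suppose first that $H=\mathbf R^d$, $R=I$, and $\xi$ takes finitely many values $x_j$ with probabilities $p_j>0$. By (I), $\mathbf Ef(2\xi)\le\mathbf Ef(G)$ for convex $f$.

We need the coupling of [11, Proposition 3.3] and recall its short proof. For a collection $l=(l_j)$ of affine functions put

$$\Lambda(l)=\mathbf E\log\sum_jp_je^{l_j(G)}-\sum_jp_jl_j(x_j),\qquad M(l)=\mathbf E\max_jl_j(G).$$

Adding one affine function to all the $l_j$ does not change $\Lambda$, since $\mathbf E\xi=\mathbf EG=0$. On the subspace $\sum p_jl_j=0$, the function $M$ is continuous, positively homogeneous, and positive for $l\ne0$. On this subspace we also have

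$$\sum_jp_jl_j(x_j)=\frac12\sum_jp_jl_j(2x_j)\le\frac12M(l),$$

so that $\Lambda\ge M/2+\log\min_jp_j$ there. Consequently $\Lambda$ attains its global minimum. Differentiating at a minimum point shows that the log-concave functions $f_j=e^{l_j}/\sum_kp_ke^{l_k}$ satisfy

$$\mathbf Ef_j(G)=1,\qquad \mathbf E\,Gf_j(G)=x_j .$$

Also $\sum_jp_jf_j=1$.

Let $\psi_j$ be the map given by (II) for the density $f_j$. Take a Brownian motion $B$ in $\mathbf R^d$ independent of $\xi$, and put $\gamma=\psi_j(B_1)$ on the event $\{\xi=x_j\}$. Then $\gamma\sim N(0,I)$. As in [16, Lemma 2.4], Itô's formula gives

$$\gamma=\xi+\int_0^1\Gamma_s\,dB_s,\qquad\|\Gamma_s\|\le1 .$$

Here, on $\{\xi=x_j\}$, the matrix $\Gamma_s$ is the derivative at $B_s$ of the 1-Lipschitz map $v\mapsto\mathbf E\psi_j(v+(1-s)^{1/2}G)$.

Put $Q=\int_0^1\Gamma_s\Gamma_s^*\,ds$, so that $0\le Q\le I$. Conditionally on $\xi$, the variable $\exp\{i(x,\gamma-\xi)+(Qx,x)/2\}$ is the terminal value of a bounded exponential martingale starting at one. This proves (9) in the special case.

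In general, $\xi$ lies a.s. in the closed span of the eigenvectors of $R$ with positive eigenvalues. Let $\Pi_d$ be the projection onto the span of the first $d$ of them (all of them, if there are fewer). Choose finite $\sigma$-fields $\mathcal A_d$ increasing to $\sigma(\xi)$, and put $\xi_d=\mathbf E(\Pi_d\xi\mid\mathcal A_d)$. Then $\xi_d\to\xi$ in mean square. By Jensen's inequality, $R^{-1/2}\xi_d$ is $c_1I$-subgaussian in $\Pi_dH$.

Apply the special case to $R^{-1/2}\xi_d$, multiply the resulting Gaussian vector by $R^{1/2}$, and extend the resulting operator by zero. We obtain pairs $(\gamma_d,Q_d)$ satisfying (9) for $\xi_d$, with $\gamma_d\sim N(0,\Pi_dR)$ and $Q_d\ge0$. Their laws are tight in $H\times\mathcal B$. The integrand on the right of (9) is a bounded continuous function of $(\gamma,Q)$, so any weak limit point has the required properties. ∎

*Proof of Theorem* 1. Put $R=3V/7$ and $c_0=3c_1/7$. Take $(\gamma,Q)$ from Lemma 2 and apply Lemma 1 with $A=\mathbf EQ-Q$. By (5) and (9),

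$$\mathbf Ee^{i(x,g_1(X_1))}=\mathbf Ee^{i(x,\xi)}\,\exp\Big\{-\frac23\|y\|^2-\frac12\big((\mathbf EQ)y,y\big)\Big\}.$$

Thus $g_1(X_1)$ is distributed as the sum of $\xi$ and an independent centered Gaussian vector. By (2) and (4), the covariance of $g_1(X_1)$ is $7R/3=V$, and (4) becomes (3). ∎

*Remark.* Let $e$ be a unit eigenvector of $V$ with a positive eigenvalue. Take $\xi=\eta e$, where $\eta$ is centered, $\mathbf E\eta^3\ne0$, and $|\eta|$ is bounded by a sufficiently small constant. The function $f(x)=\exp\{-\|x-se\|^2\}$ is an average of indicators of balls centered at $se$. For $Y\sim N(0,V)$, Lindeberg's replacement argument gives

$$\mathbf Ef(S_n)-\mathbf Ef(Y)=\frac{\mathbf E\eta^3}{6n^{1/2}}\,h'''(-s)+O(n^{-1}),\qquad h(v)=\mathbf E\exp\{-\|Y+ve\|^2\}.$$

Here $h(v)=b_1e^{-b_2v^2}$ with $b_1,b_2>0$, so $h'''(-s)\ne0$ for small $s\ne0$. The error for $S_n$ on these balls is therefore at least of order $n^{-1/2}$, while $\delta_n(se)=0$.

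The next proof combines the duality between entropy and subgaussian bounds, see [3], with Bernstein's inequality

$$|p'(0)|\le\deg p\cdot\max_{[-1,1]}|p|$$

for real polynomials $p$. Extracting a linear part by a polynomial inequality is a known device on the discrete cube; see [8].

LEMMA 3. *Let $\Phi$ be a real kernel of degree $m$, and let $\tau\ge0$. If for some $n\ge m$ we have $\mathbf Ee^{tT_n}\le e^{\tau^2t^2/2}$ for all real $t$, then*

$$\mathbf Ee^{tg_1(X_1)}\le e^{(2m-1)^2\tau^2t^2/2},\qquad t\in\mathbf R .$$

*Proof.* Let $\nu$ be a law with a bounded density $f$ with respect to $P$, and put $K(\nu)=\int f\log f\,dP$. By Jensen's inequality,

$$t\int T_n\,d\nu^n\le nK(\nu)+\log\mathbf Ee^{tT_n}.$$

Since $\int T_n\,d\nu^n=m^{-1}n^{1/2}\int\Phi\,d\nu^m$, optimizing over $t$ gives

$$\Big|m^{-1}\int\Phi\,d\nu^m\Big|\le\tau\,(2K(\nu))^{1/2}.\tag{10}$$

Apply (10) to $\nu_u=P+u(\nu-P)$, $0\le u\le1$. By convexity, $K(\nu_u)\le uK(\nu)$. Furthermore, $m^{-1}\int\Phi\,d\nu_u^m=uq(u)$, where $q$ is a polynomial of degree at most $m-1$ with $q(0)=\int g_1\,d\nu$. Taking $u=s^2$, we obtain

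$$|sq(s^2)|\le\tau\,(2K(\nu))^{1/2},\qquad -1\le s\le1 .$$

The polynomial $sq(s^2)$ has degree at most $2m-1$, and its derivative at zero is $q(0)$. Hence

$$\Big|\int g_1\,d\nu\Big|\le(2m-1)\tau\,(2K(\nu))^{1/2}.\tag{11}$$

Now take $f=b_N^{-1}e^{tg_1}\mathbf 1\{|g_1|\le N\}$, where $N$ is large and $b_N$ is the normalizing constant. By (11),

$$\log b_N=t\int g_1\,d\nu-K(\nu)\le(2m-1)^2\tau^2t^2/2 .$$

It remains to let $N\to\infty$. ∎

LEMMA 4. *For every $m$ and every $0<\kappa<(2m-1)^2$ there is a real kernel of degree $m$ such that $T_n$ is $(1+O(n^{-1}))$-subgaussian, while $g_1(X_1)$ is not $\kappa$-subgaussian.*

*Proof.* Define polynomials $q_0,q_1$ of degree $m-1$ by

$$q_1(\sin^2t)=\frac{\sin(2m-1)t}{\sin t},\qquad q_0(\sin^2t)=\frac{\cos(2m-1)t}{\cos t}.$$

Then $q_1(0)=2m-1$ and

$$uq_1(u)^2+(1-u)q_0(u)^2=1.\tag{12}$$

For $b=0,1$, let $\hat q_b$ be the symmetric polynomial in $m-1$ variables that is affine in each variable and satisfies $\hat q_b(u,\dots,u)=q_b(u)$. Let $X_i=(\eta_i,z_i)$, where $\eta_i$ is a Bernoulli variable with mean $p>0$ and $z_i$ is an independent standard normal variable. Put

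$$\Phi(X_1,\dots,X_m)=\sum_{i=1}^mz_i\,\hat q_{\eta_i}\big((\eta_j)_{j\le m,\,j\ne i}\big).$$

Then $T_n=n^{-1/2}\sum_iw_iz_i$, where $w_i$ is the mean of $\hat q_{\eta_i}$ over samples of size $m-1$ drawn without replacement from $(\eta_j)_{j\le n,\,j\ne i}$. For sampling with replacement from all $n$ values, this mean would be $q_{\eta_i}(\bar\eta)$, where $\bar\eta=n^{-1}\sum_j\eta_j$. The two means differ by $O(n^{-1})$, uniformly in $i$ and $\eta_1,\dots,\eta_n$.

By (12), $T_n$ is therefore conditionally centered normal with variance $1+O(n^{-1})$, uniformly in $\eta_1,\dots,\eta_n$. This proves the first assertion.

On the other hand, $g_1(X_1)=q_{\eta_1}(p)z_1$, so

$$\mathbf Ee^{tg_1(X_1)}\ge p\exp\{q_1(p)^2t^2/2\}.$$

Choose $p$ so small that $q_1(p)^2>\kappa$, and let $t\to\infty$. ∎

*Proof of Theorem* 2. Apply Lemma 3 to the kernels $(x,\Phi)$, $x\in H$. Sharpness follows from Lemma 4 with $n\to\infty$. If $\Phi$ is exact, we may take $R=\operatorname{Cov}T_n$ for any $n$, and $\mathbf E(x,T_n)^2\to(Vx,x)$ by the Hoeffding decomposition. ∎

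In the next two lemmas $m=2$, and we write

$$\Sigma_n=\sum_{i<j\le n}\Phi(X_i,X_j)=n^{1/2}(n-1)T_n .$$

We call a sequence *negligible* if it is $O(n^{-k})$ for every $k$.

LEMMA 5. *If $\delta_n(a)$ is negligible for some $a$, then $\|\Phi(X_1,X_2)\|$ has moments of all orders.*

*Proof.* By (2), each moment of $\|Y_n\|$ is bounded in $n$. For large $n$,

$$\mathbf P\{\|\Sigma_n\|\ge n^2\}\le\mathbf P\{\|T_n\|\ge n^{1/2}\}\le\delta_n(a)+\mathbf P\{\|Y_n\|\ge n^{1/2}-2\|a\|\},$$

so the left side is negligible.

Let $X_1',X_2'$ be two further independent observations, and put

$$D=\Phi(X_1,X_2)-\Phi(X_1',X_2)-\Phi(X_1,X_2')+\Phi(X_1',X_2').$$

For every $n$, $D$ is the alternating sum of the four copies of $\Sigma_n$ obtained by the same substitutions. Hence $\mathbf P\{\|D\|\ge4n^2\}$ is negligible, and $\|D\|$ has all moments. So does the norm of $g_2(X_1,X_2)=\mathbf E(D\mid X_1,X_2)$.

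Let $\Sigma_n'$ be obtained from $\Sigma_n$ by substituting $X_1'$ for $X_1$. Then

$$(n-1)\big(g_1(X_1)-g_1(X_1')\big)=\Sigma_n-\Sigma_n'-\sum_{j=2}^n\big(g_2(X_1,X_j)-g_2(X_1',X_j)\big).$$

Every $L^p$-norm of the last sum is $O(n)$. Thus $\mathbf P\{\|g_1(X_1)-g_1(X_1')\|\ge3n^2\}$ is negligible, and this difference has all moments. Taking its conditional expectation given $X_1$ shows that $\|g_1(X_1)\|$ has all moments as well. ∎

LEMMA 6. *Suppose that $\|\Phi(X_1,X_2)\|$ has moments of all orders. Then, for every $a\in H$ and every positive integer $p$, the difference*

$$d_{n,p}(a)=\mathbf E\|T_n-a\|^{2p}-\mathbf E\|Y_n-a\|^{2p}$$

*is given for all $n\ge2$ by one rational function of $n^{1/2}$.*

*Proof.* We can write $\|x-a\|^{2p}=\sum_{r\le2p}M_r(x,\dots,x)$, where $M_r$ is a continuous $r$-linear form. Expand $M_r(\Sigma_n,\dots,\Sigma_n)$ and group the terms according to the set of observations involved. This gives

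$$\mathbf EM_r(T_n,\dots,T_n)=n^{-r/2}(n-1)^{-r}\sum_{v\le2r}b_{r,v}\binom nv,\qquad n\ge2,$$

with coefficients $b_{r,v}$ independent of $n$.

By (2), $Y_n$ is distributed as $Y'+(2(n-1))^{-1/2}Y''$, where $Y'\sim N(0,V)$ and $Y''\sim N(0,W)$ are independent. Since $Y''$ is symmetric, $\mathbf E\|Y_n-a\|^{2p}$ is a polynomial in $(n-1)^{-1}$. ∎

*Proof of Theorem* 3. By Lemma 5 and Minkowski's inequality, $\mathbf E\|T_n-a\|^{4p}=O(n^{2p})$. Write the moments in $d_{n,p}(a)$ as integrals of tail probabilities and split the integrals at $L>0$. Chebyshev's inequality gives

$$|d_{n,p}(a)|\le L\delta_n(a)+L^{-1}\big(\mathbf E\|T_n-a\|^{4p}+\mathbf E\|Y_n-a\|^{4p}\big).$$

Taking $L=n^{2p+k}$ with arbitrary $k$, we see that $d_{n,p}(a)$ is negligible. A nonzero rational function cannot decrease faster than every power. By Lemma 6, therefore, $d_{n,p}(a)=0$ for all $n\ge2$ and all $p$.

The variable $\|Y_n-a\|^2$ has a finite exponential moment, so its law is determined by its moments. Hence $\delta_n(a)=0$.

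On every line in $H$, $d_{n,p}$ is a polynomial. If it vanishes on a nonempty open set, it therefore vanishes everywhere. In that case $\|T_n-sx\|^2$ and $\|Y_n-sx\|^2$ have the same law for all $x\in H$ and $s>0$. Subtract $s^2\|x\|^2$, divide by $-2s$, and let $s\to\infty$. It follows that $(x,T_n)$ and $(x,Y_n)$ have the same law, so $T_n$ is Gaussian. ∎

LEMMA 7. *There is a real kernel of degree two whose linear part is uniform on $[-1,1]$ and for which $\Sigma_n\sim N(0,n(n^2-1)/3)$ for all $n\ge2$.*

*Proof.* As an observation take a stationary Brownian motion $\theta(s)$, $s\le0$, on the unit sphere of $\mathbf R^3$, together with the increments of the Brownian motion $B$ driving it:

$$d\theta=\theta\times dB-\theta\,ds .$$

Each coordinate $\theta^l(s)$ is uniform on $[-1,1]$. Itô's formula for $e^s\theta^1(s)$ gives

$$\theta^1(0)=\int_{-\infty}^0e^s\big(\theta^2\,dB^3-\theta^3\,dB^2\big).\tag{13}$$

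Let $\Phi$ be a symmetric measurable version of

$$\Phi(X_i,X_j)=\int_{-\infty}^0e^s\Big(\operatorname{sgn}(\theta_i^2-\theta_j^2)\,d(B_i^3-B_j^3)-\operatorname{sgn}(\theta_i^3-\theta_j^3)\,d(B_i^2-B_j^2)\Big).$$

Given $X_1$, the integrals in $\Phi(X_1,X_2)$ with respect to $B_2$ have mean zero. In the integrals with respect to $B_1$ we may average the integrands over $X_2$, by the stochastic Fubini theorem. Since $\mathbf E\operatorname{sgn}(v-\theta_2^l(s))=v$ for $|v|\le1$, formula (13) shows that $g_1(X_1)=\theta_1^1(0)$.

Let $r_i^l(s)$ be the rank of $\theta_i^l(s)$ among $\theta_1^l(s),\dots,\theta_n^l(s)$. With probability one there are no ties for almost all $s$, and

$$\Sigma_n=\sum_{i=1}^n\int_{-\infty}^0e^s\Big((2r_i^2-n-1)\,dB_i^3-(2r_i^3-n-1)\,dB_i^2\Big).$$

The ranks form a permutation of $1,\dots,n$, and $\sum_{r=1}^n(2r-n-1)^2=n(n^2-1)/3$. Thus $\Sigma_n$ is the terminal value of a continuous martingale whose quadratic variation at time $s$ is the nonrandom number $e^{2s}n(n^2-1)/3$. The assertion follows from Lévy's characterization of Brownian motion. ∎

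*Proof of Theorem* 4. Part (a) follows from Lemma 7.

For (b), suppose that $V>0$ and that $e^{itg_1(X_1)}$ is a.s. constant for some $t\ne0$. By (1), (2), and exactness,

$$\Big|\mathbf E\exp\Big\{\frac{it}{n-1}\sum_{i<j\le n}g_2(X_i,X_j)\Big\}\Big|=\big|\mathbf Ee^{itn^{1/2}T_n}\big|\le e^{-nt^2V/2}\longrightarrow0 .$$

By the limit theorem for square integrable degenerate kernels [13], $(n-1)^{-1}\sum_{i<j}g_2(X_i,X_j)$ converges in law to $\frac12\sum_l\lambda_l(z_l^2-1)$. Here the $z_l$ are independent standard normal variables and $\sum\lambda_l^2<\infty$. The left side therefore tends to $\prod_l(1+t^2\lambda_l^2)^{-1/4}>0$, a contradiction.

For (c), put $\ell(s)=\log\mathbf Ee^{sg_1(X_1)}$. For fixed $n$ the difference $T_n-S_n$ is bounded, so

$$\tfrac12t^2\,\mathbf ET_n^2=n\,\ell(tn^{-1/2})+O(t),\qquad t\to\infty .$$

Hence $\mathbf ET_n^2=\lim_{s\to\infty}2s^{-2}\ell(s)$ does not depend on $n$. By (2), $g_2=0$ a.s. Then $T_n=S_n$, and Cramér's theorem applies. ∎

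LEMMA 8. *Let $u_i=u(X_i)$ be uniform on $[0,1]$, and let $z_i=z(X_i)$ be centered normal and independent of $u_i$. For every polynomial $q\colon[0,1]\to H$ of degree less than $m$, there is an exact kernel of degree $m$, depending only on the pairs $(u_i,z_i)$, with linear part $q(u_1)z_1$. Its U-statistic is independent of any $\sigma$-field that contains $\sigma(u_1,\dots,u_n)$ and is independent of $(z_1,\dots,z_n)$.*

*Proof.* Expand $q$ in the Bernstein basis:

$$q(u)=\sum_{r=1}^mh_r\binom{m-1}{r-1}u^{r-1}(1-u)^{m-r},\qquad h_r\in H .$$

Put $\Phi=\sum_{i\le m}h_{r_i}z_i$, where $r_i$ is the rank of $u_i$ among $u_1,\dots,u_m$. Then $g_1(X_1)=q(u_1)z_1$. If $\rho_i$ is the rank of $u_i$ among $u_1,\dots,u_n$, then

$$\binom nmU_n=\sum_{i=1}^nz_i\sum_{r=1}^mh_r\binom{\rho_i-1}{r-1}\binom{n-\rho_i}{m-r}.$$

Given a $\sigma$-field as in the statement, this vector is centered Gaussian. Its conditional covariance does not depend on the permutation $(\rho_i)$, which proves both exactness and independence. ∎

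In particular, take $q(u)=\sum_{k<m}(2k+1)P_k(2u-1)$, where $P_k$ are the Legendre polynomials. Then $\int_0^1q^2\,du=m^2$ and $q(1)^2=m^4$. As in Lemma 4, $q(u_1)z_1$ is not $\kappa V$-subgaussian for any $\kappa<m^2$. This is the lower bound for exact kernels stated at the end of Section 2.

*Proof of Theorem* 5. By the isomorphism theorem for standard probability spaces, we may assume that an observation is a real Brownian path $B$ on $[0,1]$. By Itô's representation theorem, the centered elements of $L^2(P;H)$ are limits of sums

$$\sum_{k=1}^Nf^kz^k,\qquad z^k=B(t_{k+1})-B(t_k),\quad 0<t_1<\dots<t_{N+1}\le1,\tag{14}$$

where $f^k$ is a square integrable $H$-valued function of the path up to time $t_k$.

The isomorphism theorem also shows that this part of the path generates, up to null sets, the same $\sigma$-field as one uniform variable $u^k$. Polynomials are dense in $L^2([0,1];H)$. It therefore suffices to treat the case $f^k=q_k(u^k)$ with polynomials $q_k$.

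Choose $m$ greater than all their degrees, and let $\Phi$ be the sum of the $N$ kernels given by Lemma 8 for $(u^k,z^k,q_k)$. Its linear part is (14). The U-statistic of the $k$th kernel is Gaussian, is determined by the $n$ paths up to time $t_{k+1}$, and is independent of these paths up to time $t_k$. The $N$ statistics are thus independent, and their sum is Gaussian. ∎
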